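# Quantum-secure federated learning with no quantization floor and doubly logarithmic overhead in the number of clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When federated learning is secured by one-time pads, every uploaded bit consumes secret key. The convergence bound of Liu et al. for this setting has a quantization floor that is quadratic in the number $K$ of clients. Shrinking grids remove such floors, but summing the quantized messages ordinarily adds about $\log K$ bits to every word. Here we remove the floor and almost all of this overhead. For heterogeneous strongly convex losses with exact gradients, condition number $\kappa$ and $M\ge\log_2K$ parameters, relative accuracy $\varepsilon$ takes $O(\sqrt\kappa\log(1/\varepsilon))$ rounds and an expected $O(M(\sqrt\kappa+\log\log K)\log(1/\varepsilon))$ key bits per link. A matching lower bound holds for linear methods that use finite-precision aggregation as a black box. With noisy gradients, the protocol attains the sample complexity of unquantized accelerated minibatch SGD, at an extra key cost bounded independently of $\varepsilon$. We also give guarantees without convexity.

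## I. Introduction

Federated learning trains a shared model on data that remain with their owners [1]. Secure aggregation hides the individual updates under masks that cancel in a modular sum [2]. In the QuNetQFL protocol, Liu et al. [3] draw these masks from quantum key distribution (QKD), which makes the protection information-theoretic. Each link then spends one key bit per uploaded bit, and the key supply can limit training [4].

The main theorem of Ref. [3] concerns $\mu$-strongly convex, $L$-smooth losses. For $T$ rounds of $\tau$ local steps with learning rate $\eta\le1/L$, it asserts

$$
\mathbb Ef(\theta^T)-f^*\le\rho^T\,[f(\theta^0)-f^*]+(1-\rho^T)\left[\frac{\kappa\eta\sigma^2}{2b}+\frac{LMK^2\delta_q^2}{6(1-\rho)}\right].\tag{1}
$$

Here $\rho=(1-\eta\mu)^\tau$, $\kappa=L/\mu$, and $\sigma^2/b$ is the minibatch variance. The spacing of the $q$-bit grid on $[-\beta,\beta]$ is $\delta_q=\beta/(2^{q-1}-1)$. Rounding is modelled as uniform noise, and clipping is not analyzed. By (1), words must lengthen with both the accuracy and the number of clients.

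Compressed optimization has removed the dependence on accuracy. For one worker, differential quantization retains the accelerated rate with a constant number of bits per coordinate [5]. Accelerated multi-worker methods quantize differences or use error feedback [6–8], and BiCoLoR transmits $\tilde O(M\sqrt\kappa)$ numbers [9].

These multi-worker results count the length of individual messages. In a secure sum, a word must also accommodate the sum of $K$ messages [10,11]. With the usual overflow margin, the best cost we can extract from them is of order $M\sqrt\kappa\log K\log(1/\varepsilon)$. Variance reduction with sampled clients [12] would shorten most words, but it exposes sums over small groups and still needs a full sum each time the error is halved.

In this work, we replace the multiplicative $\log K$ by an additive $\log\log K$, with all clients taking part in every sum. We keep the masks of QuNetQFL and change the update rule and the quantizer. The analysis covers actual rounding and modular overflow. To our knowledge, it is the first accelerated guarantee for secure aggregation whose average word length is sublogarithmic in $K$.

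## II. Results

### A. Framework

There are $K\ge2$ clients, with losses $f_k:\mathbb R^M\to\mathbb R$ and positive weights $p_k$ summing to one. The objective is $f=\sum_kp_kf_k$, with infimum $f^*$. We assume a known bound

$$
\Delta\ge f(\theta^0)-\sum_kp_k\inf f_k.\tag{2}
$$

For nonnegative losses, any bound on the initial loss will do. No similarity between the clients is assumed. For a target $0<\varepsilon\le\Delta/2$, write

$$
n=\log_2(\Delta/\varepsilon),\qquad r=\min\{n,\log_2K\},\qquad K_{\rm eff}=\Big(\sum_kp_k^2\Big)^{-1}\le K.
$$

In this generality, (1) fails because of client drift [13]. Take equal weights, $f_1=\theta^2/2+\theta$ and $f_2=\theta^2-\theta$, with exact gradients, $\eta=1/2$ and $\tau=2$. One unquantized round moves the optimum $0$ to $-1/8$, where the excess loss is $3/256$. The right side of (1), however, tends to zero as $q\to\infty$. We therefore evaluate all gradients at the global model.

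### B. Quantum-secure aggregation with short words

Random rounding to a coarse grid sends most clients' contributions to zero. A short modular sum can therefore estimate an average to constant relative accuracy for any $K$. Applied to successive updates, however, it leaves errors that accumulate.

We correct these errors on a binary hierarchy of time scales. A message at scale $\ell$ describes the last $\ell$ rounds and supersedes the messages sent within them. It needs words of $O(1+\log\ell+\ell/\sqrt\kappa)$ bits, and is sent at most once in $\ell$ rounds. At $\ell\approx\sqrt\kappa\log K$, overflow becomes impossible. Each client can then compensate for its own rounding error, and the hierarchy ends.

### C. Convergence and key cost

With exact gradients, Theorem 1 reaches error $\varepsilon$ in $T=O(\sqrt\kappa\,n)$ rounds. In round $t$, each client uploads a short header and $4M$ words of $q_t$ bits, where

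$$
\sum_{t=1}^Tq_t=O\big([\sqrt\kappa+\log(1+r)]\,n\big).\tag{3}
$$

The hidden constant is absolute. In particular, the average word length is constant whenever $\sqrt\kappa\ge\log\log K$.

| Method, exact gradients | Rounds | Average word length |
|---|---|---|
| Bound (1), $\tau=1$ | $O(\kappa n)$ | at least $\log_2\big(K\beta\sqrt{LM/(6\varepsilon)}\big)$ |
| Accelerated difference quantization with an overflow margin | $O(\sqrt\kappa\,n)$ | at least $\log_2K$ |
| This work | $O(\sqrt\kappa\,n)$ | $O\big(1+\log(1+r)/\sqrt\kappa\big)$ |

With noise, each client uses $O(\sqrt\kappa\,n+\sigma^2/(bK_{\rm eff}\mu\varepsilon))$ minibatch gradients. The round and sample counts match those of accelerated minibatch SGD with real-valued messages [14]. Theorem 2 shows that (3) is optimal in a black-box model. Both theorems are stated and proved in the Supplementary Information.

## III. Discussion

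Several ingredients come from earlier work. The quantizer combines random rounding [15], modular wrap-around [16] and Kashin representations [17,18]. The index structure is Fenwick's [19]. Trees of gradient differences appear in private optimization [20], and binary cascades of precision appear in iterative refinement [21]. The accelerated recursion is a form of gradient extrapolation [22]. We also use perturbed iterates [23] and growing batches [24].

The new parts are the tracking bound for modular sums (Lemma 2), its combination with acceleration at no logarithmic cost in $\kappa$, and the multiscale lower bound.

The results have limits. The lower bound does not cover arbitrary encodings, and we do not know whether the extra key cost for noisy gradients is necessary. We assume full participation and exact local arithmetic. The constants are large, so we claim no saving on a network of a few clients.

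## IV. Materials and methods

### A. QKD-based masking

To sum integer vectors $x_k$ modulo $2^q$, each pair $j<k$ uses a fresh uniform key $\mathrm{QK}_{j,k}$. As in Refs. [2,3], client $k$ uploads

$$
x_k+\sum_{j>k}\mathrm{QK}_{k,j}-\sum_{j<k}\mathrm{QK}_{j,k}\pmod{2^q}.
$$

The server adds the uploads and broadcasts the result. We call this a *secure sum*. Each upload, the broadcast and the key used on each link have the same length.

### B. Quantization technique

We use Kashin's theorem in the following form [17]. There is an absolute constant $C_0\ge1$ and, for every $M$, a matrix $U\in\mathbb R^{2M\times4M}$ with $\|U\|\le1$, such that every $v\in\mathbb R^{2M}$ can be written as $v=Ua$ with $\|a\|_\infty\le C_0\|v\|/\sqrt M$.

> **Box 1 | Aggregation subroutine**
>
> Client $k$ holds $v_k\in\mathbb R^{2M}$. The word length $q$ and a resolution $\Gamma>0$ are public.
>
> 1. *Header.* Let $I_k=\lfloor K\|v_k\|/\Gamma\rfloor+1$. For $j=1,2,\dots$, securely sum the scalars $\min\{I_k,2^jK\}$, modulo the least power of two exceeding $2^jK^2$. Stop when the sum is below $2^jK$. Let $R$ be $\Gamma/K$ times this sum.
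> 2. *Rounding.* Put $\beta=C_0R/\sqrt M$ and $\delta=4\beta2^{-q}$. Client $k$ takes Kashin coefficients $a_k$ of $v_k$. It rounds each entry of $a_k/\delta$ to an adjacent integer, independently and without bias, obtaining $x_k$. It records $\tilde v_k=\delta Ux_k$.
> 3. *Sum.* Securely sum the $x_k$ modulo $2^q$. Let $x$ be the representative with entries in $[-2^{q-1},2^{q-1})$, and return $\hat v=\delta Ux$.

**Lemma 1.** *Let $V=\sum_k\|v_k\|$. Then $V\le R\le V+\Gamma$. The header takes at most $1+\log_2(1+V/\Gamma)$ secure sums and $O((1+V^2/\Gamma^2)\log K)$ bits. Moreover,*

$$
\mathbb E\Big\|\hat v-\sum_kv_k\Big\|^2\le144\,C_0^2\,2^{-q}R^2.\tag{4}
$$

*If $2^q\ge4K$, then with certainty*

$$
\hat v=\sum_k\tilde v_k,\qquad\sum_k\|\tilde v_k-v_k\|\le8C_0K2^{-q}R.\tag{5}
$$

**Proof.** When the header stops, no $I_k$ has been truncated, so $V\le R\le V+\Gamma$. It stops no later than the first $j$ with $2^j>1+V/\Gamma$. Pass $j$ uses $O(j+\log K)$ bits. This proves the claims about the header.

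Fix a coordinate $i$, and put $a=\sum_ka_{k,i}$ and $Y=\delta\sum_kx_{k,i}$. We have $\sum_k|a_{k,i}|\le\beta$. Unbiased rounding of a number $z$ has variance at most $|z|$, so $\mathbb E(Y-a)^2\le\delta\beta$.

Let $\hat Y\in[-2\beta,2\beta)$ be the decoded value. If $\hat Y\ne Y$, then $|Y|\ge2\beta$, and hence $|\hat Y-a|\le3\beta\le3|Y-a|$. Thus $\mathbb E(\hat Y-a)^2\le9\delta\beta$. Summing over the $4M$ coordinates gives (4).

If $2^q\ge4K$, then $|Y-a|<K\delta\le\beta$, so no coordinate overflows. Finally, $\|\tilde v_k-v_k\|\le2\sqrt M\delta$, which gives (5). ∎

### C. Training protocol

Fix a horizon $T\ge1$ and a small absolute constant $c\le1/2$. The protocol has two modes:

- *Accelerated:* $\alpha=c/\sqrt\kappa$, $\eta=\alpha/\mu$ and $\Lambda=\mu$.
- *Plain:* $\eta=c/L$, $\alpha=\eta\mu$ and $\Lambda=L$.

Put $\lambda=(1-\alpha)^{-1/2}$, so that $e^{\alpha/2}\le\lambda\le2^\alpha$. For $0\le t\le T$, define

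$$
G_t^2=\frac{\Delta\lambda^{-2t}}{\Lambda T},\qquad
\nu_t^2=\frac{K_{\rm eff}\,\alpha\Delta}{\Lambda\eta^2}\lambda^{-T-t},\qquad
\chi_t^2=1+K\alpha T\lambda^{t-T}.\tag{6}
$$

The gradient estimate $g_{k,t}$ is the average of $\lceil\sigma^2/(b\nu_t^2)\rceil$ minibatch gradients of $f_k$ at $\theta^t$. If $\sigma=0$, we instead use one exact gradient and set $\nu_t=0$ and $\chi_t=1$.

Let $P$ be the least power of two such that $P>T$ or $\alpha P\ge\log_2K$. The *scale* of round $t$ is $\ell_t=\gcd(t,P)$. A round of scale $P$ is a *reset*. Define

$$
A_\ell=\ell\,2^{\alpha\ell},\qquad
\Gamma_t=A_{\ell_t}^3\chi_tG_t,\qquad
q_t=\big\lceil2\log_2(120\,C_0A_{\ell_t}^5\chi_t)\big\rceil.\tag{7}
$$

If a reset occurs, then $P\le T$, so $A_P\ge K$ and (5) applies in that round.

Linear extrapolation is the map $J(y,m)=(y+m,m)$ on $\mathbb R^{2M}$. It satisfies $\|J^j\|\le1+j$.

> **Algorithm 1 | Training with multiscale secure sums**
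>
> Initialize $y_{k,0}=y_{k,-1}=\theta^0$, $u_{k,0}=\hat u_0=(\theta^0,0)$ and $h_k=p_ku_{k,0}$. For $t=1,\dots,T$:
>
> 1. Client $k$ computes $g_{k,t-1}$. In plain mode it sets $y_{k,t}=y_{k,t-1}-\eta g_{k,t-1}$. In accelerated mode it sets
> $$y_{k,t}=(1-\alpha)(y_{k,t-1}+s_{k,t-1})+\alpha w_{k,t-1},$$
> where $w_{k,j}=\theta^j-g_{k,j}/\mu$, $s_{k,0}=0$, and $s_{k,j}=\alpha(w_{k,j}-w_{k,j-1})$ for $j\ge1$.
> 2. With $\ell=\ell_t$ and $u_{k,t}=(y_{k,t},\,y_{k,t}-y_{k,t-1})$, it forms
> $$v_k=\begin{cases}p_k(u_{k,t}-J^\ell u_{k,t-\ell}),&\ell<P,\\ p_ku_{k,t}-J^Ph_k,&\ell=P.\end{cases}$$
> 3. Run Box 1 with $(q_t,\Gamma_t)$ to obtain $\hat v$. In a reset, update $h_k\leftarrow J^Ph_k+\tilde v_k$.
> 4. All parties set $\hat u_t=J^\ell\hat u_{t-\ell}+\hat v$ and call its first component $\hat y_t$. The new model is $\theta^t=\hat y_t$ in plain mode and $\theta^t=(1-\alpha)\theta^{t-1}+\alpha\hat y_t$ in accelerated mode.

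### D. Security analysis

Consider an honest-but-curious coalition of the server and some clients. The map from the keys shared among the remaining clients to the resulting masks is a homomorphism onto the zero-sum tuples. The uploads of those clients are therefore uniform subject to their sum.

All keys are fresh. By induction, the coalition's view can be simulated exactly from its own data and randomness together with the broadcast sums. This is the same type of guarantee as in Ref. [3]. Here the disclosed sums are those of the headers and the rounded coefficients, which can contain more information than the mean update alone.

---

# Supplementary Information

## S1. Convergence analysis

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz, and (2) holds.

**Assumption 2.** Conditionally on the past, the minibatch gradients drawn in a round are independent and unbiased, each with variance at most $\sigma^2/b$.

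**Theorem 1.** *There are absolute constants $c>0$ and $C_1\ge1$ for which Algorithm 1 has the following properties under Assumptions 1 and 2.*

**(a)** *If every $f_k$ is $\mu$-strongly convex, the accelerated mode satisfies*

$$
\mathbb Ef(\theta^T)-f^*\le C_1\Delta(1-\alpha)^T.\tag{8}
$$

*Let $T$ be the least horizon for which the right side is at most $\varepsilon$. Then $T=O(\sqrt\kappa\,n)$, each client computes $T+O(\sigma^2/(bK_{\rm eff}\mu\varepsilon))$ minibatch gradients, and*

$$
\sum_{t=1}^Tq_t=O\Big([\sqrt\kappa+\log(1+r)]\,n+\mathbf 1_{\sigma>0}\,\sqrt\kappa\,r\log K\Big).\tag{9}
$$

**(b)** *Without convexity, suppose that $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $0<\mu\le L$. Then the conclusions of (a) hold for the plain mode, with $\sqrt\kappa$ replaced by $\kappa$ and $\sigma^2$ by $\kappa\sigma^2$.*

**(c)** *With neither hypothesis and $\sigma=0$, the plain mode with $\mu=0$ satisfies*

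$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2=O(L\Delta/T),\qquad\sum_{t=1}^Tq_t=O(T).
$$

*In every case, the expected number of secure sums is $O(T)$. Each link consumes $4M\sum_tq_t$ key bits for the words and an expected $O(T\log K)$ for the headers.*

We first control the aggregation error. For a family $a=(a_k)$, write $\bar a=\sum_kp_ka_k$ and $|a|=\sum_kp_k\|a_k\|$. For a random sequence, extended by zero where it is undefined, set

$$
\|a\|_*^2=\sum_{t=0}^T\lambda^{2t}\,\mathbb E\|a_t\|^2.
$$

Delaying $a$ by $j$ rounds multiplies $\|a\|_*$ by at most $\lambda^j$. The same is true of $\|a/\chi\|_*$, because $\chi_t$ is nondecreasing. All second moments below are finite, by induction on $t$ and Lemma 1.

For $t\ge1$, define

$$
d_{k,t}=y_{k,t}-2y_{k,t-1}+y_{k,t-2},\qquad D_t=|d_t|,
$$

and let $X=\|D/\chi\|_*+\|G\|_*$.

**Lemma 2.** *In either mode, $\|\hat y-\bar y\|_*\le X$. If $V_t$ is the value of $V$ in round $t$, then $\sum_t\mathbb EV_t^2/\Gamma_t^2\le12X^2/G_0^2$.*

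**Proof.** Let $e_t=\sum_k\|\tilde v_k-v_k\|$ in a reset, and $e_t=\|\hat v-\sum_kv_k\|$ otherwise. Put $e_0=0$. Condition on everything before the rounding in round $t$. Lemma 1 and (7), with $K\le A_P$ in resets, give

$$
\mathbb E[e_t^2\mid\cdot\,]\le\left(\frac{R_t}{10A_{\ell_t}^5\chi_t}\right)^2.\tag{10}
$$

After a reset at time $t$, we have $\sum_kh_k=\hat u_t$ and $h_k-p_ku_{k,t}=\tilde v_k-v_k$. In particular, $\|\hat u_t-\bar u_t\|\le e_t$.

Since $u_{k,t}=Ju_{k,t-1}+(d_{k,t},d_{k,t})$, a round of scale $\ell$ has

$$
V_t\le\sqrt2\,\ell\sum_{j=0}^{\ell-1}D_{t-j}+\mathbf 1_{\ell=P}\,2Pe_{t-P}.
$$

Let a superscript $(\ell)$ restrict a sequence to the rounds of scale $\ell$. The delay bound and $\ell\lambda^\ell\le A_\ell$ give

$$
\|V^{(\ell)}/\chi\|_*\le2A_\ell^2\big(\|D/\chi\|_*+\|e^{(\ell)}\|_*\big).\tag{11}
$$

As $R_t\le V_t+\Gamma_t$, it follows that $\|R^{(\ell)}/\chi\|_*\le2A_\ell^3(X+\|e^{(\ell)}\|_*)$. Inserting this into (10) gives $\|e^{(\ell)}\|_*\le(X+\|e^{(\ell)}\|_*)/(5A_\ell^2)$. Hence

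$$
\|e^{(\ell)}\|_*\le\frac{X}{4A_\ell^2}.\tag{12}
$$

Outside resets, $\hat u_t-\bar u_t$ equals $J^{\ell_t}(\hat u_{t-\ell_t}-\bar u_{t-\ell_t})$ plus a vector of norm $e_t$. Starting from $t$, follow the steps $s\mapsto s-\ell_s$ until a multiple of $P$ is reached. Let $\mathcal C(t)$ be the set of positive indices visited, including the first and the last.

The scales along this chain are strictly increasing powers of two. Thus $0\le t-s<\ell_s$ for each $s\in\mathcal C(t)$, and

$$
\|\hat u_t-\bar u_t\|\le\sum_{s\in\mathcal C(t)}\|J^{t-s}\|\,e_s\le\sum_{s\in\mathcal C(t)}\ell_se_s.
$$

Each chain contains at most one round of a given scale $\ell$, and each such round lies in at most $\ell$ chains. Therefore

$$
\|\hat u-\bar u\|_*\le\sum_\ell\ell^{3/2}\lambda^\ell\|e^{(\ell)}\|_*\le\frac X4\sum_{\ell=1,2,4,\dots}\ell^{-1/2}\le X.
$$

Finally, (11) and (12) give $\|V^{(\ell)}/\chi\|_*\le3A_\ell^2X$. Since $G_t=G_0\lambda^{-t}$,

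$$
\sum_t\frac{\mathbb EV_t^2}{\Gamma_t^2}=\sum_\ell\frac{\|V^{(\ell)}/\chi\|_*^2}{A_\ell^6G_0^2}\le\frac{9X^2}{G_0^2}\sum_{\ell=1,2,4,\dots}\ell^{-2}=\frac{12X^2}{G_0^2}.\qquad∎
$$

**Proof of Theorem 1.** Until $c$ is fixed, $C$ denotes absolute constants independent of $c$. Write $\nabla_t=\nabla f(\theta^t)$ and $\xi_{k,t}=g_{k,t}-\nabla f_k(\theta^t)$. The estimates $g_{k,T}$ are used only in the analysis.

Assumption 2 gives $\mathbb E|\xi_t|^2\le\nu_t^2$ and $\mathbb E\|\bar\xi_t\|^2\le\nu_t^2/K_{\rm eff}$. By (6), $\eta\nu_t\le\chi_tG_t$. Also, $\alpha\sum_{t\le T}\lambda^{t-T}\le2$. Consequently,

$$
\big\|\eta|\xi|/\chi\big\|_*^2\le\|G\|_*^2\le\frac{2\Delta}{\Lambda},\qquad\|\eta\bar\xi\|_*^2\le\frac{2\Delta}{\Lambda}.\tag{13}
$$

Smoothness gives $\|\nabla f_k\|^2\le2L(f_k-\inf f_k)$, so (2) implies

$$
\sum_kp_k\|\nabla f_k(\theta^0)\|\le\sqrt{2L\Delta}.\tag{14}
$$

*Accelerated mode: descent.* Translate the minimizer of $f$ to the origin. Put $z_t=\bar y_t+\bar s_t$. Then $z_0=\theta^0$, and $z_t=(1-\alpha)z_{t-1}+\alpha\bar w_t$ for $t\ge1$. Define

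$$
\Phi_t=f(\theta^t)-f^*+\frac\mu2\|z_t\|^2,\qquad
B_t=f(\theta^{t-1})-f(\theta^t)-\langle\nabla_t,\theta^{t-1}-\theta^t\rangle\ge0.
$$

Strong convexity gives $\Phi_0\le2\Delta$ and $f(\theta^t)-f^*\le\langle\nabla_t,\theta^t\rangle-\frac\mu2\|\theta^t\|^2$. Combine the latter, with weight $\alpha$, and the definition of $B_t$, with weight $1-\alpha$. Since $\theta^t-(1-\alpha)\theta^{t-1}=\alpha\hat y_t$,

$$
f(\theta^t)-f^*\le(1-\alpha)\big[f(\theta^{t-1})-f^*-B_t\big]+\alpha\langle\nabla_t,\hat y_t\rangle-\frac{\alpha\mu}2\|\theta^t\|^2.
$$

Let $\tilde z_t=z_t+\eta\bar\xi_t$, so that $\tilde z_t+\eta\nabla_t=(1-\alpha)z_{t-1}+\alpha\theta^t$. Convexity of the squared norm gives

$$
\frac\mu2\|\tilde z_t\|^2\le\frac{(1-\alpha)\mu}2\|z_{t-1}\|^2+\frac{\alpha\mu}2\|\theta^t\|^2-\alpha\langle\nabla_t,\tilde z_t\rangle-\frac{\alpha^2}{2\mu}\|\nabla_t\|^2.
$$

Add these two inequalities and use

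$$
\alpha\langle\nabla_t,\hat y_t-\tilde z_t\rangle-\frac{\alpha^2}{2\mu}\|\nabla_t\|^2\le\frac\mu2\|\hat y_t-\tilde z_t\|^2.
$$

Both $\tilde z_t$ and $\hat y_t$ are determined before $\xi_t$ is drawn. Replacing $\tilde z_t$ by $z_t$ therefore adds the same variance to both sides in expectation. We obtain

$$
\mathbb E\Phi_t\le(1-\alpha)\,\mathbb E[\Phi_{t-1}-B_t]+\frac\mu2\,\mathbb E\|\hat y_t-\bar y_t-\bar s_t\|^2.
$$

Put $H^2=\sum_{t=1}^T\lambda^{2t}\mathbb EB_t$. Multiplying by $\lambda^{2t}$, summing, and applying Lemma 2 yields

$$
\lambda^{2T}\mathbb E\Phi_T+\tfrac12H^2\le2\Delta+\mu X^2+\mu\|\bar s\|_*^2.\tag{15}
$$

*Accelerated mode: size of the messages.* We show that $H^2$ absorbs the last two terms of (15). The function $\varphi_k=f_k-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth. For $t\ge1$,

$$
s_{k,t}=-\eta\big[\nabla\varphi_k(\theta^t)-\nabla\varphi_k(\theta^{t-1})+\xi_{k,t}-\xi_{k,t-1}\big].
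$$

For a convex $L$-smooth function, the squared difference of two gradients is at most $2L$ times the Bregman divergence [25, Theorem 2.1.5]. The divergence of $\varphi_k$ is at most that of $f_k$. Hence

$$
\sum_kp_k\|\nabla\varphi_k(\theta^t)-\nabla\varphi_k(\theta^{t-1})\|\le\sqrt{2LB_t}.
$$

Using $\eta\sqrt L=c/\sqrt\mu$ and (13), we get

$$
\|\bar s\|_*+\big\||s|/\chi\big\|_*\le C(cH+\sqrt\Delta)/\sqrt\mu.\tag{16}
$$

Now let $m_{k,t}=y_{k,t}-y_{k,t-1}$ and $\psi_{k,t}=m_{k,t}-(1-\alpha)m_{k,t-1}$. The update rule gives

$$
\psi_{k,1}=-\eta g_{k,0},\qquad\psi_{k,t+1}=(2-\alpha)s_{k,t}-(1-\alpha)s_{k,t-1}\quad(t\ge1).
$$

Since $m_{k,0}=0$,

$$
d_{k,t}=\psi_{k,t}-\alpha m_{k,t-1}=\psi_{k,t}-\alpha\sum_{j=1}^{t-1}(1-\alpha)^{j-1}\psi_{k,t-j}.
$$

We have $1+\alpha\sum_{j\ge1}(1-\alpha)^{j-1}\lambda^j=2+\lambda\le4$. The delay bound therefore gives $\|D/\chi\|_*\le4\||\psi|/\chi\|_*$. Together with (13), (14) and (16), this yields

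$$
\mu X^2+\mu\|\bar s\|_*^2\le C\Delta+Cc^2H^2.
$$

Take $c$ small enough that $Cc^2\le1/4$. Then (15) gives $\lambda^{2T}\mathbb E\Phi_T+H^2/4\le C\Delta$. This proves (8), and also $X^2\le C\Delta/\Lambda$.

*Plain mode.* Write $\omega_t=\theta^t-\bar y_t$, so that $\|\omega\|_*\le X$ by Lemma 2. Redefine

$$
\Phi_t=f(\bar y_t)-f^*,\qquad H^2=\eta\sum_{t=0}^{T-1}\lambda^{2t}\mathbb E\|\nabla_t\|^2.
$$

Here $d_{k,1}=-\eta g_{k,0}$, and for $t\ge1$,

$$
d_{k,t+1}=-\eta(g_{k,t}-g_{k,t-1}),\qquad
\theta^t-\theta^{t-1}=-\eta(\nabla_{t-1}+\bar\xi_{t-1})+\omega_t-\omega_{t-1}.
$$

Lipschitz continuity, (13) and (14) give $X\le C\sqrt{\Delta/L}+Cc(\sqrt\eta\,H+X)$. For small $c$, it follows that

$$
LX^2\le C\Delta+Cc^2H^2.\tag{17}
$$

Apply smoothness to $\bar y_{t+1}=\bar y_t-\eta(\nabla_t+\bar\xi_t)$, using $\eta L\le1/2$ and

$$
-2\langle\nabla f(\bar y_t),\nabla_t\rangle\le L^2\|\omega_t\|^2-\|\nabla f(\bar y_t)\|^2-\|\nabla_t\|^2.
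$$

Since $\|\nabla f(\bar y_t)\|^2\ge2\mu\Phi_t$, which is trivial when $\mu=0$,

$$
\mathbb E\Phi_{t+1}\le(1-\alpha)\mathbb E\Phi_t-\frac\eta4\mathbb E\|\nabla_t\|^2+\frac L2\mathbb E\big[\|\omega_t\|^2+\|\eta\bar\xi_t\|^2\big].
$$

Multiply by $\lambda^{2t+2}$ and sum over $0\le t<T$. This gives $\lambda^{2T}\mathbb E\Phi_T+H^2/4\le3\Delta+LX^2$. By (17), for small $c$, each of $\lambda^{2T}\mathbb E\Phi_T$, $H^2$ and $LX^2$ is at most $C\Delta$.

Smoothness also gives $f(\theta^T)-f^*\le2\Phi_T+L\|\omega_T\|^2$, which proves (8) in case (b). When $\mu=0$, we have $\lambda=1$, and the bound on $H^2$ is the gradient bound in (c). We now fix $c$.

*Headers.* In all cases $X^2\le C\Delta/\Lambda=CTG_0^2$. Lemmas 1 and 2 then give $O(T)$ secure sums and $O(T\log K)$ header bits in expectation.

*Words.* At most $T/\ell$ rounds have scale $\ell$. Therefore

$$
\sum_t\log_2A_{\ell_t}\le\sum_{\ell=1,2,4,\dots,P}\frac T\ell(\log_2\ell+\alpha\ell)\le2T+\alpha T\log_2(2P).\tag{18}
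$$

For $\alpha=0$, this completes (c).

In (a) and (b), the choice of $T$ gives $1/2\le\alpha T=O(n)$ and $\lambda^{2T}=O(\Delta/\varepsilon)$. Minimality of $P$ gives $\alpha P\le2\min\{\alpha T,\log_2K\}=O(r)$. Since $\alpha\log_2(1/\alpha)\le1$, the right side of (18) is $O(n/\alpha+n\log(1+r))$.

If $\sigma>0$, we must add $\sum_t\log_2\chi_t^2$. Put $Z=K\alpha T$, so that $1\le Z=O(Kn)$. Splitting the sum where $Z\lambda^{-j}$ falls below one gives

$$
\sum_{j=0}^{T-1}\log_2(1+Z\lambda^{-j})=O\big(\min\{\alpha^{-1}\log^2(2Z),\;T\log(2Z)\}\big)=O\big(\alpha^{-1}(n+r\log K)\big).
$$

The last step uses the first bound when $\log_2K\le n$ and the second otherwise. This proves (9) and its analogue in (b).

*Samples.* For $\sigma>0$, using $\eta=\alpha/\mu$,

$$
\sum_{t=0}^{T-1}\left\lceil\frac{\sigma^2}{b\nu_t^2}\right\rceil\le T+\frac{2\sigma^2\Lambda\lambda^{2T}}{bK_{\rm eff}\mu^2\Delta}=T+O\!\left(\frac{\sigma^2\Lambda}{bK_{\rm eff}\mu^2\varepsilon}\right).\qquad∎
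$$

**Asymptotic behaviour.** Neither floor of (1) remains. The last term of (9) is $O(\sqrt\kappa\log^2K)$ for every $\varepsilon$. Thus, with or without gradient noise, each halving of the error asymptotically costs $O(M(\sqrt\kappa+\log\log K))$ key bits per link, provided $M\ge\log_2K$. Part (c) also covers the smooth periodic losses of quantum neural networks, which cannot be strongly convex.

## S2. Lower bound for black-box aggregation

We show that the doubly logarithmic term cannot be avoided if the aggregator is used only through its error guarantee. The argument uses Nesterov's chain functions [25] and a worst-case choice of errors, as in lower bounds for compressed optimization [26].

A *black-box method* starts at $\theta^0=0$. In round $t$ it chooses an integer $q_t\ge1$ and makes finitely many simultaneous requests. A request consists of scalars $c_0,\dots,c_{t-1}$ and a vector $a$ in the span of the replies from earlier rounds. It defines the client inputs

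$$
v_k=p_k\Big(a+\sum_{s<t}c_s\nabla f_k(\theta^s)\Big).
$$

An *admissible aggregator* replies with a vector within $2^{-q_t}\sum_k\|v_k\|$ of $\sum_kv_k$, and replies exactly if $2^{q_t}\ge K$. The model $\theta^t$ must lie in the span of the replies so far. All these choices may be random and may depend on arbitrary side information, including headers.

Algorithm 1 becomes such a method when Box 1 is replaced by an admissible aggregator, with two requests per round and $\tilde v_k=v_k$ in resets. The replies satisfy (4) and (5), so the upper bound (3) holds in this model.

**Theorem 2.** *Let $p_k=1/K$, $\sigma=0$, $\kappa\ge36$, $n\ge16$ and $M\ge(r+1)\lceil\sqrt\kappa\,n\rceil$. There are $\mu$-strongly convex quadratics satisfying Assumption 1, and an admissible aggregator, such that every black-box method with $\mathbb Ef(\theta^T)-f^*\le\varepsilon$ has*

$$
\mathbb E\sum_{t=1}^Tq_t=\Omega\big([\sqrt\kappa+\log(1+r)]\,n\big).
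$$

**Proof.** *The losses.* Let $I=\lfloor r\rfloor$ and $N=\lceil\sqrt\kappa\,n\rceil$. Put $\gamma_0=1-3/\sqrt\kappa$, and $\gamma_i=2^{-i-3}$ for $1\le i\le I$. On $I+1$ disjoint blocks of $N$ coordinates, define

$$
\phi_i(x)=\frac{\mu}{1-\gamma_i}(x_1-a_i)^2+\frac{\mu}{(1-\gamma_i)^2}\sum_{j=2}^N(x_j-\gamma_ix_{j-1})^2,
$$

where $a_i$ is chosen so that $\phi_i(0)=\Delta/(2I+2)$. Let $f$ be the sum of the $\phi_i$, plus $\mu$ times the squared norm of any remaining coordinates. Then $f^*=0$ and $f(0)=\Delta/2$.

The identity

$$
(x-\gamma y)^2=(1-\gamma)x^2-\gamma(1-\gamma)y^2+\gamma(x-y)^2
$$

shows that $\nabla^2f\succeq2\mu$. Also, $\nabla^2f\preceq8\mu/(1-\gamma_0)^2=8L/9$.

Set $f_k=f+\varsigma_k\frac\mu2\|\cdot\|^2$, where $\lfloor K/2\rfloor$ of the signs $\varsigma_k$ equal $1$, equally many equal $-1$, and any remaining one is $0$. These losses average to $f$, and each is $\mu$-strongly convex and $L$-smooth. If $\theta^*$ minimizes $f$, then

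$$
f_k(\theta)\ge\mu\|\theta-\theta^*\|^2-\frac\mu2\|\theta\|^2\ge-\mu\|\theta^*\|^2\ge-f(0).
$$

Thus (2) holds.

If $x_{m+1}=0$ for some $m<N$, then

$$
-\gamma_i^ma_i=\gamma_i^m(x_1-a_i)+\sum_{j=2}^{m+1}\gamma_i^{m+1-j}(x_j-\gamma_ix_{j-1}).
$$

The Cauchy–Schwarz inequality gives $\gamma_i^{2m}a_i^2\le2(1-\gamma_i)\phi_i(x)/\mu$, that is,

$$
\phi_i(x)\ge\tfrac12\gamma_i^{2m}\phi_i(0).\tag{19}
$$

*The aggregator.* It keeps counters $m_i$, initially equal to $1$. It maintains the invariant that all models and replies vanish outside the blocks and beyond coordinate $m_i$ of block $i$. Because the Hessian is tridiagonal, an exact answer $S=\sum_kv_k$ vanishes beyond coordinate $m_i+1$.

In each block $i>q_t$, the aggregator replaces coordinate $m_i+1$ of $S$ by zero, if that coordinate exists. In each block $i\le q_t$, it answers exactly and increases $m_i$ by one at the end of the round. This preserves the invariant.

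If $2^{q_t}\ge K$, then $q_t\ge I$ and the reply is exact. Otherwise, put $x=\sum_sc_s\theta^s$. The entry deleted from block $i$ is $-2\mu\gamma_i(1-\gamma_i)^{-2}$ times coordinate $m_i$ of $x$ in that block. The error therefore has norm at most

$$
8\mu\max_{i>q_t}\gamma_i\,\|x\|\le2^{-q_t-1}\mu\|x\|.
$$

On the other hand, $v_k=(S+\varsigma_k\mu x)/K$, and each nonzero sign is held by at least a third of the clients. Hence

$$
\sum_k\|v_k\|\ge\tfrac13\big(\|S+\mu x\|+\|S-\mu x\|\big)\ge\tfrac23\mu\|x\|.
$$

The aggregator is therefore admissible.

*The count.* At termination, $m_i=1+\#\{t:q_t\ge i\}$. By Markov's inequality, $f(\theta^T)\le2\varepsilon$ with probability at least $1/2$. On this event, (19) shows that for each $i$ either $m_i\ge N$ or

$$
\gamma_i^{2m_i}\le8(I+1)2^{-n}\le2^{-n/2}.
$$

Since $\log_2(1/\gamma_0)\le6/\sqrt\kappa$, in either case

$$
m_0\ge\frac{\sqrt\kappa\,n}{24},\qquad m_i\ge\frac{n}{4(i+3)}\quad(1\le i\le I).
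$$

Write $Q=\sum_tq_t$. As $\sqrt\kappa\,n\ge96$, the first bound gives $Q\ge T=m_0-1\ge\sqrt\kappa\,n/32$. In particular, $I\le n\le6Q$. The second bound gives

$$
7Q\ge Q+I\ge\sum_{i=1}^Im_i\ge\frac n{16}\ln(I+1)\ge\frac n{32}\ln(1+r).
$$

Combining the two bounds on $Q$ and taking expectations completes the proof. ∎
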